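\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Seriation under Unknown Sample-Wise Feature Noise: A Polylogarithmic Approximation with Reliable Labeled Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seriation supplies pseudo-rankings for semi-supervised regression by ordering a feature similarity matrix. Learned features differ widely in quality, however, and it is not known in advance which ones can be trusted. In this work, we recover a ranking together with a noise level for each of the $n$ samples. We assume that each similarity differs from a Robinson matrix by at most the sum of the noise levels of its two samples. The errors may be adversarial, and no spectral gap, margin or smoothness is required. Suppose that we are given upper bounds on the sorted levels, and that the labeled samples, if any, obey the smallest bound. Our randomized polynomial-time algorithm returns a ranking that respects the labels, with certified levels that match these bounds up to a constant factor in size and an expected factor $O(\log^6 n)$ in the number of affected samples. Without such bounds, it approximates the least $\ell_q$ norm of the levels within an expected factor $O(\log^{6/q}n)$ for every fixed integer $q\ge1$, provided that no labeled sample is noisier than the $q$-th power mean of the levels. The same theorem gives an expected $O(\log^7 n)$-approximation for consecutive ones editing of an arbitrary binary matrix with $n$ columns.
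\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} prediction tasks have a continuous target, such as an age or a clinical score, that is expensive to annotate. Contrastive regression trains features whose similarities decrease with label distance~\cite{rnc}. Once this holds approximately, the similarities say how the unlabeled samples are ordered. CLSS~\cite{clss} extracts that order by spectral seriation and uses it as supervision.

Wang \emph{et al.}~\cite{gclss} observe that the weak point of this scheme is the uneven quality of the features. Their method, GCLSS, adds labeled samples as reliable anchors and uses a selection module to discard features that appear noisy. Its analysis covers small perturbations of the matrix or of one feature, with a tolerance that depends on the spectrum and shrinks with the batch size. The selection module is evaluated empirically. This leaves the underlying question open: \emph{if every feature has its own unknown error, can we efficiently find a ranking, and decide how far to trust each sample, nearly as well as an exhaustive search?}

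The two tasks cannot be separated. A conflict between similarities may involve an arbitrarily long chain of samples, and it may be explained by one large error or by many small ones. Worst-case guarantees are known at two extremes: equal noise levels~\cite{cs}, and binary similarities where each sample is either exact or discarded~\cite{hv}.

We answer the question up to polylogarithmic factors, for arbitrary similarities and unequal levels. The contributions are as follows:
\begin{itemize}
\item Given bounds on the sorted noise levels, with labeled samples obeying the smallest bound, we compute a ranking and certified levels. For every $t$, the expected number of certified levels above $280t$ is $O(\log^6 n)$ times the number of bounds above $t$.
\item Without these bounds, we obtain an expected $O(\log^{6/q}n)$-approximation to the $\ell_q$ norm of the levels, for fixed integer $q$, when no labeled level exceeds the $q$-th power mean.
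\item We prove both results for all betweenness constraints that satisfy one four-point inequality. This yields an expected $O(\log^7n)$-approximation for consecutive ones editing. To our knowledge, no polylogarithmic ratio was known for that problem.
\item We show that the closed-form anchored ranking of~\cite{gclss} can be wrong on noiseless data, so stability of that formula does not imply correctness.
\end{itemize}

\section{Related works}
\subsection{Seriation for semi-supervised regression}
The Fiedler vector solves noiseless seriation~\cite{abh}, which is the basis of CLSS. The anchored ranking of GCLSS is a harmonic extension of scores on the labeled samples, as in~\cite{zgl}. Fogel \emph{et al.}~\cite{fogel} incorporate order constraints into convex relaxations of seriation. These methods do not estimate a noise level for each sample.

\subsection{Seriation with errors}
\subsubsection{Similarity matrices}
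Statistical work treats independent noise under regularity or separation conditions~\cite{igv,ci}. For arbitrary errors, fitting a Robinson matrix in the maximum norm is NP-hard~\cite{cfs}, and Chepoi and Seston~\cite{cs} give a factor $16$ approximation. This is the closest earlier result. It is our problem with equal levels and no labels. Proper interval vertex deletion, the binary case with outliers, has a factor $6$ approximation~\cite{hv}. Both have better ratios than ours on their special cases. Ghandehari and Janssen~\cite{gj} bound the $\ell_1$ distance to a Robinson matrix when the order is given.

\subsubsection{Binary matrices}
Consecutive ones editing asks for the fewest entry flips after which some column order makes the ones of each row contiguous. Booth~\cite{booth} proved NP-hardness of the version that only adds ones. Dom \emph{et al.}~\cite{dgn} approximate row and column deletion, with ratios that depend on the number of ones per row.

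\subsection{Rounding techniques}
We borrow several tools. Parity constraints on ordered pairs characterize the consecutive ones property~\cite{mcc}, and paths that avoid a given sample characterize Robinsonian matrices~\cite{lst}. Ailon \emph{et al.}~\cite{acn} turn tournaments into rankings by quicksort. Our relaxation combines a metric relaxation of parity constraints~\cite{gvy} with a spreading constraint~\cite{enrs}. We round it with padded partitions~\cite{ckr,frt}, rescaled by the distance to a boundary in the spirit of~\cite{ln}. The repair of binary rows adapts the search-tree argument of~\cite{spot}. The difficulty specific to our setting is that costs belong to samples while the variables are pairs, so that one sample controls many distant constraints.

\section{Methodology}
We first express the problem through constraints on triples and reduce it to orienting pairs. We then describe the selection module, which computes the noise levels, and analyze its robustness. All proofs are in the appendices.

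\subsection{Preliminary knowledge}
Let $V$ be a set of $n\ge2$ samples. A subset, possibly empty, carries distinct labels. An order on $V$ is \emph{admissible} if it lists the labeled samples by increasing label. Inputs are rational, $\log$ has base $2$, and $C$ denotes absolute constants.

Let $S$ be a symmetric similarity matrix; diagonals are ignored. A symmetric matrix $R$ is \emph{Robinson} for an order $\prec$ if $R_{ab}\le\min\{R_{aj},R_{jb}\}$ whenever $a\prec j\prec b$. An \emph{explanation} of $S$ consists of an admissible order, a Robinson matrix $R$ for it, and levels $\eps\in[0,\infty)^V$ such that
\begin{equation*}
|S_{ab}-R_{ab}|\le\eps_a+\eps_b\qquad(a\ne b).
\end{equation*}
This is the feature noise model of~\cite{gclss} with all samples perturbed at once. Indeed, if clean unit features $z_a$ have Gram matrix $R$ and observed unit features $\tilde z_a$ have Gram matrix $S$, the inequality holds with $\eps_a=\|\tilde z_a-z_a\|_2$.

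We measure the evidence that $j$ is not between $a$ and $b$ by a number $\beta(ab|j)=\beta(ba|j)\ge0$, with $\beta(ab|a)=\beta(ab|b)=0$. We call $\beta$ a \emph{defect function} if, for all distinct $a,b,j,p$,
\begin{multline}\label{eq:ax}
\beta(ab|j)\le\beta(ab|p)\\
+2\max\bigl\{\beta(ap|j),\ \min\{\beta(bp|j),\beta(jp|b)\}\bigr\}.
\end{multline}
For $e\in[0,\infty)^V$, an order is \emph{$e$-consistent} if
\begin{equation*}
\beta(ab|j)\le\max\{e_a,e_b,e_j\}
\end{equation*}
whenever $j$ lies between $a$ and $b$.

\begin{lemma}\label{lem:sim}
The function $\beta(ab|j)=(S_{ab}-\min\{S_{aj},S_{bj}\})_+$ is a defect function. The order of an explanation with levels $\eps$ is $4\eps$-consistent. Conversely, an admissible $e$-consistent order extends in polynomial time to an explanation with levels $2e$.
\end{lemma}

\subsection{Retrieving ordinal rankings from orientations}
Write $ab$ for an ordered pair of distinct samples, and $\bar w$ for the reverse of a pair $w$. A \emph{label pair} is a pair of labeled samples in increasing order. An \emph{orientation} assigns signs with $s(\bar w)=-s(w)$. It is admissible if all label pairs are positive, and it is $e$-consistent if
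\begin{equation*}
s(aj)=s(bj)\quad\text{whenever}\quad\beta(ab|j)>\max\{e_a,e_b,e_j\}.
\end{equation*}
For a given $e$ these are parity equations, which a graph search solves or refutes. An orientation need not be transitive, but this costs only a constant.

\begin{lemma}\label{lem:sort}
Let $\beta$ be a defect function, and suppose that $e$ takes its minimum value at every labeled sample. An admissible $e$-consistent orientation can be converted in polynomial time into an admissible $5e$-consistent order.
\end{lemma}

It therefore remains to find small levels for which the parity equations are solvable.

\subsection{Relaxation-based feature selection module}
\subsubsection{The relaxation}
Fix a set $\Theta$ of $K$ nonnegative thresholds. For $\tau\in\Theta$, the variable $\xi_a(\tau)\in[0,1]$ represents the event $e_a>\tau$. It is nonincreasing in $\tau$, zero at $\max\Theta$, and identically zero for labeled $a$. The other variables are a pseudometric $d\le1$ on ordered pairs and, for each $j\in V$ and $\theta\in\Theta$, a pseudometric $d_{j,\theta}$ on $V\setminus\{j\}$. We require that any two label pairs are at $d$-distance zero, and that
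\begin{gather}
d(\bar w,\bar w')=d(w,w'),\qquad d(w,\bar w)=1,\label{eq:rev}\\
d(ab,ac)+d(ba,bc)+d(ca,cb)\ge1,\label{eq:spread}\\
d(aj,bj)\le\xi_j(\theta)+d_{j,\theta}(a,b),\label{eq:once}\\
d_{j,\theta}(a,b)\le\xi_a(\tau)+\xi_b(\tau)\quad\text{if }\theta\le\tau<\beta(ab|j).\label{eq:edge}
\end{gather}
The samples in each constraint are distinct. This is a linear system of polynomial size. The purpose of $d_{j,\theta}$ is to charge $j$ only once along a chain of constraints.

Suppose that an admissible $e^*$-consistent order exists, with $e^*\le\max\Theta$ everywhere and $e^*\le\min\Theta$ on labeled samples. Then the system has a solution with
\begin{equation}\label{eq:int}
\xi_a(\tau)=\mathbf 1[e^*_a>\tau].
\end{equation}
To see this, let $d$ indicate that two pairs point in opposite directions, and let $d_{j,\theta}(a,b)$ indicate that $e^*_j\le\theta$ and $j$ lies between $a$ and $b$.

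\subsubsection{The rounding}
We use the following result of~\cite{ckr,frt}. Given a pseudometric on at most $n$ points and $\Delta>0$, one can efficiently sample a partition into parts of diameter at most $\Delta$ such that, for all points $a$ and all $x>0$,
\begin{equation}\label{eq:pad}
\Pr[\operatorname{pad}(a)\le x]\le Cx\log n/\Delta.
\end{equation}
Here $\operatorname{pad}(a)$ is the minimum of $\Delta$ and the distance from $a$ to the other parts. It is almost surely positive, and it is a $1$-Lipschitz function of $a$. We call this a \emph{$\Delta$-partition}.

Put $\delta=1/20$ and $\eta=1/(320K)$. Given a solution of the relaxation, we build a tree of subsets with root $V$. A node $U$ with $|U|\ge2$ is processed in three steps.

\emph{Step 1: pivot.} If $U$ contains labeled samples, its pivot $p$ is a median one. Otherwise $p$ is uniform among the \emph{central} samples of $U$. A sample $p$ is central if $|U|=2$, or if the average of $d(pa,pb)$ over distinct $a,b\in U\setminus\{p\}$ is at least $1/6$. The pairs $pa$ and $ap$ with $a\in U\setminus\{p\}$ are the \emph{pivot pairs} of $U$.

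\emph{Step 2: clusters.} Sample a $\delta$-partition of $U\setminus\{p\}$ for the pseudometric
\[
\bar d(a,b)=\min\{d(pa,pb),d(pa,bp)\},
\]
and let $\rho_a=\operatorname{pad}(a)$. Fix a sample $a_0$ in a part. For each $a$ in that part, exactly one of $pa$ and $ap$ is within $\delta$ of $pa_0$. These pairs form a set $W$, and their reverses form $\bar W$. Since $3\delta<1$, \eqref{eq:rev} and the diameter of the part show that $W$ and $\bar W$ have $d$-diameter at most $\delta$. We call them \emph{pieces}. The nonempty sets $\{a:pa\in W\}$, over all pieces $W$, are the \emph{clusters}. They are the children of $U$.

\emph{Step 3: radii.} Let $t_a$ be the least $\tau\in\Theta$ with $\xi_a(\tau),\xi_p(\tau)\le\rho_a/4$. For each cluster $Q$ and each $\theta\in\Theta$, define on $Q$
\[
m_\theta(a,a')=\max\Bigl\{d(pa,pa'),\ \max_b d_{b,\theta}(a,a')\Bigr\},
\]
where $b$ ranges over the samples in other clusters of $U$ with $t_b\le\theta$. Give each pair $a,a'$ the length $m_\theta(a,a')/\max\{\rho_a,\rho_{a'}\}$, and sample an $\eta$-partition of the resulting shortest-path pseudometric. Let $\rho'_a$ be the least padding of $a$ over these $K$ partitions. Set
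\[
r_a=\rho_a\rho'_a/4\le\eta\rho_a/4.
\]

The module outputs, as $e_a$, the least $\tau\in\Theta$ such that
\begin{equation}\label{eq:level}
\xi_a(\tau)\le r_a\quad\text{and}\quad\xi_p(\tau)\le r_a
\end{equation}
at every node $U$, with pivot $p$, for which $a\in U\setminus\{p\}$. In particular $e_a\ge t_a$ at each such node. A labeled sample only meets labeled pivots, so it receives the level $\min\Theta$.

\subsection{Robustness analysis}
Two lemmas lead to the main result, Theorem~\ref{thm:main}. The first shows that the selected levels are small, and the second that they suffice.

\begin{lemma}\label{lem:cost}
For every $\tau\in\Theta$,
\[
\E\,|\{a:e_a>\tau\}|\le C+CK^2\log^4 n\sum_a\xi_a(\tau).
\]
\end{lemma}

\begin{lemma}\label{lem:solve}
If $\beta$ is a defect function, then almost surely there is an admissible $7e$-consistent orientation.
\end{lemma}

\begin{theorem}\label{thm:main}
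Let $\beta$ be a defect function. In each setting below, a randomized polynomial-time algorithm returns levels $\hat e$ and an admissible $\hat e$-consistent order.

(a) Numbers $\theta_1\ge\dots\ge\theta_n\ge0$ are given. Assume that some admissible order is $e^*$-consistent, where the $i$-th largest entry of $e^*$ is at most $\theta_i$ for all $i$, and $e^*\le\theta_n$ on labeled samples. Then, for every $t\ge0$,
\[
\E\,|\{a:\hat e_a>35t\}|\le C\log^6n\cdot|\{i:\theta_i>t\}|.
\]

(b) An integer $q\ge1$ is fixed. For every $e^*$ that has an admissible $e^*$-consistent order and satisfies $e^*_u\le n^{-1/q}\|e^*\|_q$ for all labeled $u$,
\[
\E\,\|\hat e\|_q\le C(\log n)^{6/q}\|e^*\|_q.
\]
\end{theorem}

For noisy features, the theorem takes the following form.

\begin{corollary}\label{cor:feat}
Let $(\prec,R,\eps)$ be an unknown explanation of $S$. In each setting below, a randomized polynomial-time algorithm returns an explanation with levels $\hat\eps$.

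(a) If the $i$-th largest level is at most a given $\theta_i$, where $\theta_1\ge\dots\ge\theta_n$, and labeled levels are at most $\theta_n$, then for every $t\ge0$,
\[
\E\,|\{a:\hat\eps_a>280t\}|\le C\log^6n\cdot|\{i:\theta_i>t\}|.
\]

(b) If $q\ge1$ is a fixed integer and labeled levels are at most $n^{-1/q}\|\eps\|_q$, then $\E\|\hat\eps\|_q\le C(\log n)^{6/q}\|\eps\|_q$.

In both settings, if $a\prec j\prec b$ and
\[
\min\{R_{aj},R_{jb}\}-R_{ab}>\tfrac12\max_{x\in\{a,j,b\}}\hat\eps_x+4\max_{x\in\{a,j,b\}}\eps_x,
\]
then the returned order also places $j$ between $a$ and $b$.
\end{corollary}

Part (a) is a guarantee for feature selection. Suppose that at most $k$ unlabeled features are arbitrary and all other features have error at most $t$, with $k$ and $t$ given. Discarding the samples with $\hat\eps_a>280t$ removes $O(k\log^6n)$ samples in expectation. On the rest, $S$ is entrywise within $560t$ of a Robinson matrix for the returned order. This accuracy depends neither on $n$ nor on the spectrum.

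A second defect function gives the result for binary matrices. A matrix has the \emph{circular ones property} if some cyclic column order makes the ones of each row contiguous.

\begin{corollary}\label{cor:c1p}
Given a binary matrix with $n$ columns and any number of rows, a randomized polynomial-time algorithm flips entries to obtain the consecutive ones property, using in expectation $O(\log^7n)$ times the minimum number of flips. The same holds for the circular ones property.
\end{corollary}

\section{Analytical examples}
We report no experiments. Two exact examples explain the design of the method.

\subsection{The anchored spectral ranking on noiseless data}
Take six samples with labels $1,\dots,6$, of which only the third and fourth are revealed. Let $S_{ii}=1$ and $S_{ij}=f(|i-j|)/40$, where $f(1),\dots,f(5)$ equal $10,4,3,2,1$. This matrix is diagonally dominant, so it is the Gram matrix of unit vectors. Its entries strictly decrease with label distance, as~\cite{gclss} assumes.

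The closed form in~\cite{gclss} extends the labeled scores $(-1,1)$ harmonically. By symmetry the six scores are $(-v,-u,-1,1,u,v)$, where
\[
32u=6+8v,\qquad 21v=1+8u.
\]
Hence $u=67/304$ and $v=40/304$. The unlabeled samples are ranked $2,1,6,5$, which is neither their order nor its reverse. The algorithm of Corollary~\ref{cor:feat}(b) returns zero levels and the correct order.

\subsection{The need for a noise budget or a norm}
No output can match all explanations at once. Take unlabeled samples $h,1,\dots,N$ and a small $\kappa>0$. Let $S_{ij}=1-2\kappa|i-j|/N$, and let $S_{hi}$ be $1/2$ for even $i$ and $0$ for odd $i$.

One explanation has $\eps_h=1/2$ and all other levels zero: set $R_{hi}=0$. Another has all levels equal to $\kappa$: set $R_{ij}=1$ and list $h$, the even samples, and then the odd samples. In any explanation with all levels below $1/8$, the even samples and $h$ form an interval. The samples among $1,\dots,N$ with level zero appear in monotone order, so their parity changes at most twice. Thus at least $(N-3)/2$ levels are positive. Some input, such as the bounds $\theta_i$ or the exponent $q$, has to decide between the two explanations.

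\section{Discussion and conclusion}
We have shown that ranking and feature selection can be solved jointly, up to polylogarithmic factors, under adversarial sample-wise noise and with reliable anchors. The proof uses only inequality~\eqref{eq:ax}, which is why it also applies to consecutive ones editing.

The linear program is large, and we do not claim that the algorithm is practical inside a training loop. The results concern the ranking step and say nothing about the generalization of the trained network. It remains open whether the logarithmic factors can be replaced by constants, and whether the reliability assumption on labeled samples can be removed.

\appendices

\section{Proofs of Lemmas~\ref{lem:sim} and~\ref{lem:sort}}
\begin{proof}[Proof of Lemma~\ref{lem:sim}]
To check~\eqref{eq:ax}, assume that $g=\beta(ab|j)-\beta(ab|p)>0$. Then both $S_{ap}$ and $S_{bp}$ are at least $\min\{S_{aj},S_{bj}\}+g$. If the minimum is $S_{aj}$, then $\beta(ap|j)\ge g$. Otherwise $\beta(bp|j)\ge g$ and
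\[
(S_{ap}-S_{jp})+(S_{jp}-S_{bj})\ge g.
\]
So $\beta(ap|j)\ge g/2$ or $\beta(jp|b)\ge g/2$, as required.

If $j$ lies between $a$ and $b$ in an explanation, then $S_{ab}-S_{aj}\le2\eps_a+\eps_b+\eps_j$, and similarly for $S_{bj}$. This gives $4\eps$-consistency.

Given an $e$-consistent order, define for $a\prec b$
\[
R_{ab}=R_{ba}=\max_{a'\preceq a,\ b\preceq b'}(S_{a'b'}-2e_{a'}-2e_{b'}).
\]
This matrix is Robinson, and $R_{ab}\ge S_{ab}-2e_a-2e_b$. Passing through $S_{ab'}$ gives $S_{a'b'}\le S_{ab}+2\max\{e_a,e_b,e_{a'},e_{b'}\}$. Hence $R_{ab}\le S_{ab}+2e_a+2e_b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Run quicksort, placing $a$ before the pivot $p$ when $ap$ is positive. Use a labeled pivot whenever the current list has one, and otherwise a pivot of least level. Labeled samples are separated only by labeled pivots, so the result $\prec$ is admissible.

Let $a\prec j\prec b$ and $\tau=\max\{e_a,e_b,e_j\}$. For distinct $x,y$ with levels at most $\tau$ and $x\notin\{a,b\}$, we have
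\begin{equation}\label{eq:signlink}
s(yx)\ne s(bx)\ \Longrightarrow\ \beta(ab|x)\le\beta(ab|y)+2\tau.
\end{equation}
Indeed, if the inequality fails, then $s(ax)=s(bx)$. Moreover, either $y\in\{a,b\}$, or~\eqref{eq:ax} makes $\beta(ay|x)$ or $\beta(by|x)$ exceed $\tau$. In each case $s(yx)=s(bx)$.

Let $p$ be the first pivot chosen in the interval $[a,b]$. Then $e_p\le\tau$ and $\beta(ab|p)\le\tau$. We are done if $p=j$, so by symmetry assume $p\prec j$. Let $u$ be the first pivot in $[j,b]$; again $e_u\le\tau$. Either $u=b$, or $pu$ is positive and $bu$ is negative. In both cases $\beta(ab|u)\le3\tau$, using~\eqref{eq:signlink}. We are done if $u=j$. Otherwise $pj$ is positive and $uj$ is negative. One of them differs in sign from $bj$, so~\eqref{eq:signlink} gives $\beta(ab|j)\le5\tau$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cost}}
We first bound the depth of the tree. If the pivot is labeled, then labeled samples $u,v$ on opposite sides of it satisfy $d(pu,pv)=1$. So each child has at most half of the labeled samples.

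Now let $U$ have no labeled samples and $|U|\ge3$. By~\eqref{eq:spread}, the average of $d(pa,pb)$ over distinct $p,a,b\in U$ is at least $1/3$. Since $d\le1$, at least a fifth of $U$ is central. If a cluster contains a fraction $\phi$ of $U\setminus\{p\}$, centrality gives $1/6\le\delta+2(1-\phi)$, so $\phi\le0.95$. The depth is therefore $O(\log n)$. Also, at every node,
\begin{equation}\label{eq:piv}
\E\bigl[\,|U|\,\xi_p(\tau)\mid U\bigr]\le5\sum_{a\in U}\xi_a(\tau).
\end{equation}

Condition on $U$ and $p$. By~\eqref{eq:pad}, $\Pr[\rho_a\le x]\le\alpha x$ with $\alpha=C\log n$. Conditionally on Step~2, a union bound gives $\Pr[\rho'_a\le x]\le\alpha'x$ with $\alpha'=CK^2\log n$. Hence
\begin{align*}
\Pr[r_a\le x]&\le\E\min\{1,4\alpha'x/\rho_a\}\\
&\le\int_0^1\min\{1,4\alpha\alpha'x/z\}\,dz\\
&\le n^{-2}+8\alpha\alpha'x\ln n.
\end{align*}
If $e_a>\tau$, then $r_a<\xi_a(\tau)+\xi_p(\tau)$ at some node containing $a$. Sum the last bound over $a\in U\setminus\{p\}$ and apply~\eqref{eq:piv}. The nodes at one depth are disjoint, so each depth contributes at most $n^{-1}+CK^2\log^3n\sum_a\xi_a(\tau)$. Summing over the depths proves the lemma.\hfill$\square$

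\section{Proof of Lemma~\ref{lem:solve}}
Consider a pair at the lowest node $U$ containing both of its samples. It is either a pivot pair of $U$, or a \emph{cross pair}, whose samples lie in different clusters. We orient it at that node. Unless stated otherwise, $p,\rho,r,t$ refer to $U$.

\subsection{Basic inequalities}
Constraints~\eqref{eq:once} and~\eqref{eq:edge} give, for $\tau\in\Theta$,
\begin{equation}\label{eq:basic}
\beta(ab|j)>\tau\ \Longrightarrow\ d(aj,bj)\le(\xi_a+\xi_b+\xi_j)(\tau).
\end{equation}
Suppose that $x\notin\{a,b,y\}$ and $\beta(ab|x)>\beta(ab|y)+2\tau$. Then
\begin{equation}\label{eq:link}
d(ax,yx)\le2(\xi_a+\xi_b+\xi_x+\xi_y)(\tau).
\end{equation}
For $y\in\{a,b\}$ this is immediate from~\eqref{eq:basic}. Otherwise~\eqref{eq:ax} makes $\beta(ay|x)$ or $\beta(by|x)$ exceed $\tau$, and we apply~\eqref{eq:basic} once or twice.

By the definition of padding, a pivot pair at distance less than $\rho_a$ from $pa$ lies in the same piece as $pa$. The same holds for $ap$. It follows that, for $a,b$ in different clusters,
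\begin{equation}\label{eq:hub}
\beta(ab|p)\le\max\{t_a,t_b\},
\end{equation}
since otherwise~\eqref{eq:basic} would give $d(pa,pb)\le\frac34\max\{\rho_a,\rho_b\}$.

\subsection{Classes of cross pairs}
For $\theta\in\Theta$, join samples $a,a'$ of one cluster by a \emph{$\theta$-edge} if
\[
\beta(aa'|p)>3\tau,\qquad\text{where }\tau=\max\{\theta,e_a,e_{a'}\}.
\]
Write $a\equiv_\theta a'$ if they are connected by $\theta$-edges. This equivalence relation becomes finer as $\theta$ grows. We claim that
\begin{equation}\label{eq:comp}
a\equiv_\theta a'\ \Longrightarrow\ m_\theta(a,a')\le2\eta\min\{\rho_a,\rho_{a'}\}.
\end{equation}

Take a $\theta$-edge $aa'$ and a sample $b$ in another cluster with $t_b\le\theta$. By~\eqref{eq:ax} and~\eqref{eq:hub}, $\beta(aa'|p)\le\beta(aa'|b)+2\tau$, so $\beta(aa'|b)>\tau$. Now~\eqref{eq:edge}, \eqref{eq:level} and~\eqref{eq:basic} give $m_\theta(a,a')\le3\max\{r_a,r_{a'}\}$. The length of this edge in Step~3 is thus at most $\frac34\max\{\rho'_a,\rho'_{a'}\}$, and its ends lie in one part of the partition for $\theta$.

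Consequently, any two equivalent samples are joined by a path of length at most $\eta$ in Step~3. Let $\rho^*$ be the largest value of $\rho$ on this path. Its $m_\theta$-length is at most $\eta\rho^*$. As $\rho$ is $1$-Lipschitz for $\bar d\le m_\theta$, all values of $\rho$ on the path are at least $\rho^*/2$. This proves~\eqref{eq:comp}.

A \emph{move} changes a cross pair $ab$ to $a'b$ with $a\equiv_{e_b}a'$, or to $ab'$ with $b\equiv_{e_a}b'$. Pairs connected by moves form a \emph{class}. Each coordinate stays in its cluster, so the reverse of a class is a different class.

Any two pairs of a class are joined by at most $4K$ moves. To see this, take a shortest sequence, with $M$ moves. They alternate between the coordinates, so we may list the samples as $c_0,\dots,c_{M+1}$, with
\[
c_{i-1}\equiv_{e(c_i)}c_{i+1}\qquad(1\le i\le M).
\]
Put $g_i=e(c_{i+2})-e(c_i)$ for $1\le i\le M-2$. If $g_i\ge0$ and $g_{i+1}\le0$, then
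\[
c_{i-1}\equiv_{e(c_i)}c_{i+3}\quad\text{and}\quad c_i\equiv_{e(c_{i+3})}c_{i+4}.
\]
We could then delete $c_{i+1}$ and $c_{i+2}$, contrary to minimality. So the sequence $(g_i)$ consists of negative terms, at most one zero, and positive terms, in that order. Since $e$ takes at most $K$ values, each of the two runs has length at most $2(K-1)$. Hence $M\le4K$.

By~\eqref{eq:once}, \eqref{eq:comp} and $t_b\le e_b$, a move from $ab$ to $a'b$ has $d$-length at most $r_b+2\eta\rho_a\le2\eta(\rho_a+\rho_b)$. It changes the value of $\rho$ by a factor of at most $1+2\eta$. The other coordinate is symmetric. As $(1+2\eta)^{4K}\le2$, pairs $ab$ and $a'b'$ of one class satisfy
\begin{equation}\label{eq:class}
\begin{gathered}
d(ab,a'b')\le16K\eta(\rho_a+\rho_b)=(\rho_a+\rho_b)/20,\\
\rho_{a'}\le2\rho_a,\qquad\rho_{b'}\le2\rho_b.
\end{gathered}
\end{equation}

\subsection{The constraints to be satisfied}
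Suppose that $\beta(ab|j)>7\tau$, where $\tau=\max\{e_a,e_b,e_j\}$. We need $s(aj)=s(bj)$. Let $U$ be the lowest node containing $a,b,j$. There are three cases.
\begin{enumerate}
\item $j=p$. By~\eqref{eq:hub}, $aj$ and $bj$ lie in one piece.
\item $j\ne p$ and $\beta(ab|p)>3\tau$. By~\eqref{eq:hub}, $a$ and $b$ share a cluster, so $j$ lies in another. They are joined by an $e_j$-edge, so $aj$ and $bj$ lie in one class.
\item $j\ne p$ and $\beta(ab|p)\le3\tau$. We say that each of $aj$ and $bj$, unless it equals $pj$, is \emph{tied} to $pj$ at $U$.
\end{enumerate}
It suffices to make signs constant on pieces and on classes, to give each tied pair the sign of the pair to which it is tied, and to make label pairs positive. We need two facts about a pair $aj$ tied to $pj$ as in case 3.

\emph{Fact 1: $d(aj,pj)\le2\eta(\rho_a+\rho_j)$.}

If $\beta(ap|j)>\tau$, which includes the case $b=p$, then~\eqref{eq:basic} bounds the distance by $2r_a+r_j$. Otherwise~\eqref{eq:ax} shows that both $\beta(bp|j)$ and $\beta(jp|b)$ exceed $\tau$. Then
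\[
\bar d(b,j)\le d(pj,bj)+d(bj,bp)\le2r_b+4r_j.
\]
Since $\rho$ is $1$-Lipschitz and $r\le\eta\rho/4$, this gives $\rho_b\le2\rho_j$. By~\eqref{eq:link}, $d(aj,pj)\le2(r_a+r_b+2r_j)\le2\eta(\rho_a+\rho_j)$.

\emph{Fact 2: if a node below $U$ contains $a$ and $j$ and has pivot $p'\notin\{a,j\}$, then $aj$ is within $2\delta$ of $p'j$ or of $ap'$.}

This node does not contain $b$. By~\eqref{eq:level}, each of $a,b,j,p,p'$ has $\xi(\tau)\le\delta\eta/4\le\delta/16$. So each use of~\eqref{eq:link} on these samples gives a distance of at most $\delta/2$. If $\beta(ab|p')\le5\tau$, it gives $d(aj,p'j)\le\delta/2$. Otherwise $\beta(ab|p')>\beta(ab|p)+2\tau$, and
\[
d(ap',aj)\le d(ap',pp')+d(pp',pj)+d(pj,aj)\le2\delta,
\]
because $p'$ and $j$ lie in one cluster of $U$.

\subsection{Choosing the signs}
We proceed from the root downward. Let $D(U)$ be the set of pairs inside $U$ that are already required to be positive. It contains the label pairs in $U$. For each pair $aj$ in $U$ tied to a pivot pair $w$ at a proper ancestor, it also contains $aj$ if $w$ is positive, and $ja$ otherwise. We maintain the invariant
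\begin{equation}\label{eq:inv}
\operatorname{diam}D(U)\le5\delta,
\end{equation}
which holds at the root.

\emph{Pieces.} Declare a piece positive if it contains a pair within $2\delta$ of $D(U)$. This cannot apply to both a piece and its reverse, as it would put some pair within $\delta+2\delta+5\delta+2\delta<1$ of its reverse. Orient the remaining pieces arbitrarily, giving opposite signs to reverse pieces.

\emph{Classes.} Say that a cross pair $ab$ is \emph{pinned} to $v\in\{ap,pb\}$ if $d(ab,v)\le(\rho_a+\rho_b)/20$. This notion is preserved by reversal. Declare a class positive if it contains a member of $D(U)$ or a pair pinned to a positive pivot pair.

Suppose that this applies to both a class $Z$ and its reverse. Note that pinning distances and class diameters are at most $\delta/10$.
\begin{itemize}
\item If both classes meet $D(U)$, then~\eqref{eq:inv} puts a pair within $6\delta$ of its reverse, which is impossible.
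\item If exactly one meets $D(U)$, that class also contains a pair pinned to a negative pivot pair. The latter is within $\delta/5$ of $D(U)$, so it is positive, a contradiction.
\item Otherwise $Z$ contains pairs $ab$ and $a'b'$ pinned to pivot pairs of opposite signs. The pairs $ap,a'p$ share a piece, as do $pb,pb'$. After renaming, the two pivot pairs are therefore $pb$ and $a'p$. With $\mu=\max\{\rho_b,\rho_{a'}\}$, \eqref{eq:class} gives $d(pb,a'p)\le9\mu/20<\mu$. So they share a piece, a contradiction.
\end{itemize}
The rule is thus consistent. Orient the remaining classes arbitrarily, again with opposite signs for reverses.

\emph{The invariant.} Let $Q$ be a child of $U$. We claim that every $w\in D(Q)$ is within $2\delta$ of a positive pivot pair of $U$ whose other sample lies in $Q$. If $w$ arises from a tie at $U$, this follows from Fact~1 and the definition of $D(Q)$. Otherwise $w\in D(U)$, so any pivot pair within $2\delta$ of $w$ is positive, and we only need to find one. For a tie at a higher node, Fact~2 supplies it. If $w=uv$ is a label pair, then $p$ is labeled, and $pu$ or $up$ is at distance zero from $w$. This proves the claim. The positive pivot pairs whose other sample lies in $Q$ belong to a single piece. Hence $\operatorname{diam}D(Q)\le2\delta+\delta+2\delta$.

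Finally, every member of a set $D(U)$ is made positive at the lowest node that contains it. This handles label pairs, and tied pairs whose samples share a cluster at the node of the tie. Any other tied pair $aj$ is a cross pair at that node. It is pinned to $pj$ by Fact~1, so it receives the sign of $pj$. All constraints are satisfied.\hfill$\square$

\section{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both settings we solve the relaxation with extra linear constraints, run the selection module, and solve the parity equations for $7e$. By Lemmas~\ref{lem:solve} and~\ref{lem:sort}, this yields an admissible $\hat e$-consistent order with $\hat e=35e$.

(a) Let $I$ consist of $n$ and the powers $1,2,4,\dots$ below $n$. Put $\Theta=\{\theta_i:i\in I\}$, so $K=O(\log n)$, and let $N(t)=|\{i:\theta_i>t\}|$. Require $\sum_a\xi_a(\tau)\le N(\tau)$ for $\tau\in\Theta$. This is feasible by~\eqref{eq:int}.

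If $N(t)=0$, then $e\le\theta_1\le t$. If $N(t)=n$, there is nothing to prove. Otherwise let $i$ be the least element of $I$ above $N(t)$. Then $\theta_i\le t$ and $N(\theta_i)<i\le2N(t)$. Lemma~\ref{lem:cost} with $\tau=\theta_i$ gives the bound.

(b) If an admissible $0$-consistent orientation exists, apply Lemma~\ref{lem:sort} and return $\hat e=0$. Otherwise every eligible $e^*$ has an entry at least $\gamma$, the least positive value of $\beta$. For $B=\gamma,2\gamma,4\gamma,\dots$, let
\[
\Theta=\{2^{-i}B:0\le i\le\lfloor(\log n)/q\rfloor\},
\]
and require $\sum_{\tau\in\Theta}\tau^q\sum_a\xi_a(\tau)\le2B^q$. Note that $Bn^{-1/q}\le\min\Theta\le2Bn^{-1/q}$. By~\eqref{eq:int} and a geometric sum, the system is feasible once $B\ge\|e^*\|_q$. So the first feasible $B$ is at most $2\|e^*\|_q$. It is reached in polynomially many steps, because the constant vector $\max\beta$ is eligible. By Lemma~\ref{lem:cost},
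\begin{align*}
\E\|e\|_q^q&\le n(\min\Theta)^q+\sum_{\tau\in\Theta}(2\tau)^q\,\E|\{a:e_a>\tau\}|\\
&\le C(2B)^q\log^6n.
\end{align*}
Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:feat}]
Apply Theorem~\ref{thm:main} to the defect function of Lemma~\ref{lem:sim}, with $e^*=4\eps$ and bounds $4\theta_i$, and take $\hat\eps=2\hat e$. For the last assertion, the margin makes both $\beta(aj|b)$ and $\beta(jb|a)$ exceed $\max\{\hat e_a,\hat e_j,\hat e_b\}$. So neither $b$ nor $a$ can be the middle sample.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:c1p}]
The samples are the columns, and none is labeled. Let $\beta(ab|j)$ count the rows with ones at $a,b$ and a zero at $j$. Splitting these rows by their entry at $p$ gives $\beta(ab|j)\le\beta(ab|p)+\beta(ap|j)$, so $\beta$ is a defect function.

Let $A^*$ be an optimal edited matrix, with column order $\pi$ and defect function $\beta^*$. Let $\eps_a$ count its flips in column $a$, so that $\mathrm{OPT}=\|\eps\|_1$. The order $\pi$ is $3\eps$-consistent for $\beta$. Theorem~\ref{thm:main}(b) gives an $\hat e$-consistent order $\sigma$ with $\E\|\hat e\|_1\le C\log^6n\cdot\mathrm{OPT}$. The algorithm replaces each row by its nearest interval of $\sigma$, possibly empty.

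Put $f=\hat e+3\eps$. Whenever $j$ lies between $a$ and $b$ in $\sigma$,
\begin{equation}\label{eq:star}
\beta^*(ab|j)\le2\max\{f_a,f_b,f_j\}.
\end{equation}
By the triangle inequality, it suffices to turn the rows of $A^*$ into intervals of $\sigma$ with $O(\log n)\|f\|_1$ flips.

Build a binary search tree for $\pi$ as follows. The root of an interval of size $k$ minimizes $f$ after the first and last $\lfloor k/3\rfloor$ positions are excluded. The depth is $O(\log n)$. Let $g_a$ be the maximum of $f$ over the ancestors of $a$, including $a$. For each $t$, the set $\{g>t\}$ is a disjoint union of subtrees, in each of which at least a third of the columns have $f>t$. So $\|g\|_1\le3\|f\|_1$. In the same way, build a tree for $\sigma$ using $g$, and let $h$ be the maximum of $g$ over ancestors. Then $\|h\|_1\le9\|f\|_1$.

Let $N\ne\emptyset$ be the support of a row of $A^*$. It is an interval of $\pi$, so it has a member $c$ that is a $\pi$-ancestor of all its members. Call a pair of columns \emph{violated} if one of them, $x$, is in $N$, while the other, $j$, is outside $N$ and lies between $x$ and $c$ in $\sigma$. Call a column \emph{bad} if it forms a violated pair with one of its $\sigma$-ancestors. Replace $N$ by the smallest $\sigma$-interval containing its members that are not bad; these include $c$.

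Every removed column is bad. An added column $j$ lies between $c$ and some $x\in N$ that is not bad. The lowest common $\sigma$-ancestor $u$ of $j$ and $x$ lies weakly between them. It belongs to $N$, since otherwise $x$ would be bad. So $j$ is bad. Hence only bad columns are flipped.

Fix a column $a$, a proper $\sigma$-ancestor $u$, and one of the two assignments $\{x,j\}=\{a,u\}$. Let $Z$ be the set of $\pi$-ancestors of $x$ that are separated from $x$ by $j$ in $\sigma$. A row that violates the pair with this assignment contains $x$ and a member of $Z$, but not $j$. Being an interval of $\pi$, it contains the member of $Z$ nearest to $x$ on the left or on the right in $\pi$. By~\eqref{eq:star}, there are at most $4h_a$ such rows. Thus $a$ is bad in $O(h_a\log n)$ rows, and summing over $a$ proves the first assertion.

For circular ones we use Tucker's complementation~\cite{tucker}. For each column $c$, complement the rows that have a one at $c$, run the algorithm above, and undo the complementation. Each result has the circular ones property, and we keep the cheapest. Complementing an optimal circular solution according to its own column $c$ gives a matrix with consecutive ones. That matrix is within $\mathrm{OPT}+n\eps_c$ flips of the complemented input, where $\mathrm{OPT}$ and $\eps$ now refer to the circular solution. For the best $c$ this is at most $2\,\mathrm{OPT}$.
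\end{proof}

\end{document}
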